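\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,float,algorithm,algpseudocode,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cO}{\mathcal O}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\PC}{\mathrm{PC}}
\DeclareMathOperator{\diag}{diag}

\title{The computational threshold for planted cliques in the hypergraph adjacency matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

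\begin{document}
\maketitle

\begin{abstract}
A clique is planted in a random $d$-uniform hypergraph with $n$ vertices and hyperedge probability $p$, and only the number of hyperedges through each pair of vertices is reported. Alaluusua and Vinay Kumar showed that spectral methods detect and recover the clique above the scale $p^{1/(2(d-1))}\sqrt n$. We give polynomial-time procedures that succeed at an arbitrarily small constant multiple of $(p\log(2/p))^{1/(2(d-2))}\sqrt n$ whenever $pn^{d-2}\ge\log n$. The gain is polynomial when $p$ is polynomially small. We then show, for every $d\ge3$, that the new exponent is optimal under the planted clique hypothesis for ordinary graphs. For $d\ge4$ and polynomially small $p$, a sparse version of that hypothesis gives optimality of the logarithmic factor as well. The main step is a comparison in total variation: the clique can be replaced by a small perturbation of all hyperedge probabilities with almost no effect on the law of the adjacency matrix.
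\end{abstract}

\tableofcontents

\section{Introduction}

Data on group interactions are naturally stored as hypergraphs. A $d$-uniform hypergraph on $[n]=\{1,\dots,n\}$ is a family of indicators $H=(H_e)$, one for each $d$-subset $e$ of $[n]$. Such a family is large, and it is common to keep only its \emph{adjacency matrix}
\begin{equation}\label{eq:A}
A_{ij}=\sum_{e\supset\{i,j\}}H_e\quad(i\ne j),\qquad A_{ii}=0.
\end{equation}
This matrix does not determine $H$, and its entries are dependent even when the hyperedges are independent. Alaluusua and Vinay Kumar \cite{AV} asked how large a planted clique must be in order to be found from $A$. We study this question for polynomial-time algorithms, in their model.

\begin{definition}[Hypergraph planted clique model]
Choose a uniformly random set $S\subset[n]$ of size $k$. Put $H_e=1$ for $e\subset S$, and let the other $H_e$ be independent Bernoulli variables with mean $p$. We write $\P_k$ for the resulting probability measure and $\P_S$ for its conditional version given $S$. When these symbols denote distributions, they refer to the law of $A$.
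\end{definition}

There are two inference tasks.
\begin{itemize}
\item \textbf{Detection:} Decide between $k=0$ and $k\ge k_0$. A test $\varphi$ is \emph{asymptotically powerful} if its risk $\P_0(\varphi(A)=1)+\sup_{k\ge k_0}\P_k(\varphi(A)=0)$ tends to zero. Detection \emph{at size $k$} means that $k_0=k$.
\item \textbf{Recovery:} Find $S$, given $A$ and $k$. An estimator $\hat S$ achieves \emph{exact recovery} if $\P_k(\hat S=S)\to1$.
\end{itemize}

Earlier work is described in Section~\ref{sec:related}, and our theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:discussion} explains the ideas and what is left open. The proofs occupy Section~\ref{sec:proofs}, and the standard inequalities they use are listed in Appendix~\ref{sec:tools}.

\subsection{Our contributions}

For $p$ bounded away from one, the guarantees in \cite{AV} are
\begin{equation}\label{eq:old}
k_0\ge C\,p^{\frac1{2(d-1)}}\sqrt n\quad\text{(detection)},\qquad
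k\gg p^{\frac1{2(d-1)}}\sqrt n\quad\text{(recovery)},
\end{equation}
provided $pn^{d-1}$ exceeds a suitable power of $\log n$. We replace this scale by
\begin{equation}\label{eq:kstar}
k_*=\bigl(p\log(2/p)\bigr)^{\frac1{2(d-2)}}\sqrt n .
\end{equation}
\begin{itemize}
\item Algorithms: For every fixed $\kappa>0$, detection and exact recovery take polynomial time when $k\ge\kappa\max\{k_*,(\log n)^{1/(d-2)}\}$. The estimator does not use $p$.
\item Lower bound: When $k=o\bigl((p/\log n)^{1/(2(d-2))}\sqrt n\bigr)$, the planted clique problem in the graph $G(n,1/2)$ reduces to the present problem, with the same $n$, $k$ and $S$.
\item Sparse regime: For $p=n^{-\alpha+o(1)}$ with $0\le\alpha<d-2$, the planted clique hypothesis therefore places the polynomial-time threshold for both tasks at
\[
k=n^{\frac12-\frac{\alpha}{2(d-2)}+o(1)}.
\]
\end{itemize}
For example, if $d=3$ and $p=n^{-1/2}$, the required size drops from $n^{3/8}$ to $\kappa n^{1/4}\sqrt{\log n}$, and the exponent $1/4$ is optimal under that hypothesis.

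\paragraph{Notation.}
Throughout, $d\ge3$ and $p_0<1$ are fixed, $0<p=p_n\le p_0$, and $n$ is sufficiently large. Positive constants $c,C,C_0,\dots$ depend only on $d$ and $p_0$, and unnumbered ones may change from line to line. Numerical inputs to algorithms have polynomially many bits. For $d\le k\le n$, set
\begin{gather*}
w=p\binom{n-2}{d-2},\qquad a_k=(1-p)\binom{k-2}{d-2},\\
D_k=a_k\log(1+a_k/w),\qquad L_k=\log(2+n/k^2).
\end{gather*}
Thus $w$ is the null mean of an off-diagonal entry of $A$, and $a_k\asymp k^{d-2}$ is the excess mean inside $S$. We drop the index $k$ when it is clear. Note that
\begin{equation}\label{eq:D}
\tfrac12\min\{a,a^2/w\}\le D\le a^2/w .
\end{equation}
The all-ones and identity matrices are $J$ and $I$. For a matrix $N$, we write $\|N\|$ and $\|N\|_F$ for the spectral and Frobenius norms, $|N|$ for the entrywise absolute value, $N_X$ for the principal submatrix on $X$, and $N(Y,Z)=\1_Y^\top N\1_Z$. Finally, $\cE=\binom{[n]}d$ and $\cP=\binom{[n]}2$.

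\section{Related work}\label{sec:related}

The closest work is \cite{AV}, which proves \eqref{eq:old} for a spectral norm test and a leading eigenvector estimator. Inference from pair counts has also been studied for block models \cite{GJ}, and \cite{BGP,BGPY} study reconstruction of a random hypergraph from its projection.

When the whole hypergraph is observed, Luo and Zhang \cite{LZ22} give recovery algorithms for planted dense subhypergraphs. Low-degree thresholds for detection and estimation are obtained in \cite{DMW} and \cite{FS}. The algorithms in these papers need the individual hyperedges. Luo and Zhang \cite{LZ20} also ask whether hardness of the hypergraph planted clique problem follows from hardness in graphs. We prove such an implication when the observation is $A$.

Enumerating small seed sets before a spectral step is an idea of Alon, Krivelevich and Sudakov \cite{AKS}, who used it to find cliques of size $\kappa\sqrt n$ in graphs. See \cite{KM} for recent improvements in running time. In Gaussian submatrix models the scale $\sqrt{\log(n/k^2)}$ appears in \cite{CLR}. For sparse principal component analysis, seeds give trade-offs between time and signal strength \cite{DKWB,HSV}, and Novikov \cite{Nov} goes below the corresponding logarithmic scale by any constant factor in polynomial time. Our algorithm adapts these ideas to dependent counts, and ends with a truncated power iteration in the spirit of \cite{YZ}.

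Reductions from planted clique to submatrix and dense subgraph problems were developed in \cite{MW,HWX,BBH}. We borrow the rejection kernels of \cite{MW,BBH}, and the device of Brennan and Bresler \cite{BB} of applying a linear map to Gaussian data and adding noise to restore an identity covariance. These tools produce independent coordinates. To reach the law of $A$ we need a new comparison, Proposition~\ref{prop:compare}. Its proof draws on the use of entropy to show that a random walk is almost invariant under translation \cite{KV,BDKY}, on moment expansions for sums of Bernoulli variables \cite{Roos}, and on the practice of bounding higher differences by splitting a convolution \cite{RR}. The linear algebra of inclusion matrices that we use is classical \cite{GrJu}.

\section{Main results}\label{sec:main}

For $b\in\mathbb R$, let $M^b=A-b(J-I)$. The centered adjacency matrix is $M=M^w=A-\E_0[A]$.

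\subsection{Detection and exact recovery}

Algorithm~\ref{alg} builds a list of candidate sets and returns the densest one. It runs in time $n^{t+O(1)}$. The loop over $b$ removes the need to know $p$. Ties are broken arbitrarily.

\begin{algorithm}[H]
\small
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\caption{Seeded spectral recovery}\label{alg}
\begin{algorithmic}[1]
\Require Adjacency matrix $A$, clique size $k$, edge size $d$, seed size $t$
\Ensure A set $\hat S_k$ of size $k$
\State Replace $t$ by $\min\{t,k\}$.
\ForAll{$T\in\binom{[n]}t$, $m\in\{k,\dots,n\}$ and $b\in n^{-2}\mathbb Z\cap[0,n^{d-2}]$}
\State Let $X$ consist of $T$ and the $m-t$ vertices $v\notin T$ with largest $A(\{v\},T)$.
\State Let $u$ be a unit eigenvector for the largest eigenvalue of $M^b_X$.
\State Let $Z$ consist of the $k$ vertices $i\in X$ with largest $|u_i|$.\label{line:start}
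\State Repeat $\lceil\log_2n\rceil$ times: replace $Z$ by the $k$ vertices $v\in[n]$ with largest $M^b(\{v\},Z)$.\label{line:clean}
\State Add $Z$ to the list of candidates.
\EndFor
\State Return a candidate $Z$ that maximizes $A(Z,Z)$.
\end{algorithmic}
\end{algorithm}

The associated test, which does use $p$, is
\begin{equation}\label{eq:test}
\varphi(A)=\1\bigl\{M(\hat S_k,\hat S_k)>a_kk^2/2\ \text{ for some }k\in\{k_0,\dots,n\}\bigr\}.
\end{equation}

\begin{theorem}[Polynomial time]\label{thm:poly}
For every $\kappa>0$ there is a constant $t=t(d,p_0,\kappa)$ with the following property. If
\[
k_0\ge\kappa\max\bigl\{k_*,\,(\log n)^{\frac1{d-2}}\bigr\},
\]
then the test \eqref{eq:test} is asymptotically powerful, and Algorithm~\ref{alg} achieves exact recovery uniformly over $k\ge k_0$.
\end{theorem}

The maximum is of order $k_*$ whenever $pn^{d-2}\ge\log n$. Theorem~\ref{thm:poly} is a special case of a bound in which the seed size may grow.

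\begin{theorem}[Size versus time]\label{thm:trade}
There is a constant $C_0$ such that, if $d\le k\le n$ and
\begin{equation}\label{eq:cond}
kD_k\ge C_0\log n,\qquad tD_k\ge C_0L_k,
\end{equation}
then $\P_k(\hat S_k=S)\ge1-2/n$. If $k_0\ge d$ and \eqref{eq:cond} holds for every $k\in\{k_0,\dots,n\}$, then the test \eqref{eq:test} has risk at most $3/n$.
\end{theorem}

\subsection{Computational lower bound}

Let $G_S(n,q)$ be the law of an Erd\H{o}s--R\'enyi graph $G(n,q)$ to which all edges inside $S$ are added. The next theorem is unconditional.

\begin{theorem}[Reduction from graphs]\label{thm:red}
There are a constant $C_1$ and a randomized polynomial-time algorithm with the following property. Let $d\le k\le\sqrt n$ and $0<q\le1/2$, and suppose that
\begin{equation}\label{eq:eta}
\eta:=k^{d-2}\sqrt{\frac{\log n}{pn^{d-2}}}\le\frac1{C_1}\min\{\log(1/q),\log n\}.
\end{equation}
Given $k,p,q$ and a graph $G$ on $[n]$, the algorithm returns a matrix $\Psi(G)$. For every $S\subset[n]$ with $|S|\in\{0,k\}$, if $G\sim G_S(n,q)$, then
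\begin{equation}\label{eq:TV}
\TV\bigl(\mathrm{Law}(\Psi(G)),\P_S\bigr)\le C_1\frac{\eta^2+\eta^3}{k^{d-3}}+\frac1n .
\end{equation}
\end{theorem}

\begin{definition}[Planted clique hypothesis]
For $q=q_n\in(0,1/2]$, the hypothesis $\PC(q)$ is the following statement. If $k\le n^{1/2-\delta}$ for a fixed $\delta>0$ and $S$ is a uniformly random $k$-set, then no randomized polynomial-time algorithm distinguishes $G_S(n,q)$ from $G(n,q)$ with vanishing error, and none recovers $S$ with probability tending to one.
\end{definition}

The standard hypothesis is $\PC(1/2)$, as in \cite[Conjecture~1.15]{KM}. Assuming $\PC(q)$ for all $q=n^{-o(1)}$ is stronger. Versions with vanishing density are discussed after Hypothesis~1 in \cite{HWX}.

\begin{corollary}[Hardness]\label{cor:hard}
Assume $\PC(1/2)$. Let $d\le k\le n^{1/2-\delta}$ for a fixed $\delta>0$, and let
\[
k=o\Bigl((p/\log n)^{\frac1{2(d-2)}}\sqrt n\Bigr).
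\]
Then neither detection nor exact recovery at size $k$ is possible from $A$ in randomized polynomial time.
\end{corollary}

\subsection{Sparse regime}

Call a size $k=k(n)\ge d$ \emph{easy} if both tasks can be solved in randomized polynomial time, and \emph{hard} if neither can.

\begin{corollary}[Computational threshold]\label{cor:sparse}
Let $p=n^{-\alpha+o(1)}$ and $\beta_*=\frac12-\frac{\alpha}{2(d-2)}$.
\begin{enumerate}
\item[(a)] Let $0\le\alpha<d-2$ and $k=n^{\beta+o(1)}$. If $\beta>\beta_*$, then $k$ is easy. If $\beta<\beta_*$ and $\PC(1/2)$ holds, then $k$ is hard.
\item[(b)] Let $d\ge4$ and $0<\alpha<d-2$. If $k=\Omega(k_*)$, then $k$ is easy. If $k=o(k_*)$ and $\PC(q)$ holds for all $q=n^{-o(1)}$, then $k$ is hard.
\item[(c)] Let $\alpha>d-2$. There is a constant $K=K(d,p_0,\alpha)$ such that every $k\ge K$ is easy.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:discussion}

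\subsection{Proof strategy}

A spectral method compares the signal $ak$ with noise of order $\sqrt{nw}$. When $p$ is small, single entries of $A$ become informative well before this comparison is favorable. A seed of $t$ clique vertices gives every other vertex a score that misclassifies it with probability at most $2\exp(-ctD)$. Once $tD\ge C_0L$, the scores discard enough vertices for the spectral step to work on the remainder. We bound the noise uniformly over submatrices and candidate sets, so the stages need not be independent.

For Theorem~\ref{thm:red}, the obstacle is that a graph carries a signal on pairs, while a hypergraph clique is a signal on $d$-sets. We therefore do not try to plant a clique. We perturb every hyperedge probability slightly, by an amount that is linear in the indicator of $\binom S2$ and gives the same expected adjacency matrix as the clique. By linearity, this \emph{diffuse model} can be sampled from the graph.

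It remains to show that the two models give almost the same law of $A$. The matrix has entropy $O(n^2\log n)$, while the hypergraph contains on the order of $pn^d$ fair coins. Hence $A$ says little about any one coin, and its law changes little when one hyperedge is added. We extend this to second and third differences and interpolate between the two models. The first-order term vanishes because the means agree. The second-order term is controlled by orthogonality, and the remainder by the third differences.

\subsection{Comparison with earlier bounds and outlook}

For fixed $p$, Theorem~\ref{thm:poly} replaces both conditions in \eqref{eq:old} by $k\ge\kappa\sqrt n$ with arbitrary $\kappa>0$. The price is a running time whose exponent depends on $\kappa$. As $p\to0$, the ratio of $k_*$ to the scale in \eqref{eq:old} is $p^{1/(2(d-1)(d-2))}(\log(2/p))^{1/(2(d-2))}$, which tends to zero. At the lowest densities allowed in \cite{AV}, Corollary~\ref{cor:sparse}(c) shows that a clique of constant size suffices.

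The hard regime contains statistically solvable instances. In Corollary~\ref{cor:sparse}(a), take $\frac{d-2-\alpha}{2d-3}<\beta<\beta_*$. Then $D=n^{-2(d-2)(\beta_*-\beta)+o(1)}$ by \eqref{eq:D}, and Theorem~\ref{thm:trade} recovers $S$ in time $\exp(n^{2(d-2)(\beta_*-\beta)+o(1)})$.

We leave open whether Corollary~\ref{cor:sparse}(b) holds for $d=3$, where our upper and lower bounds differ by a factor of order $\log n$. Also, the hypergraph built by the reduction has no planted clique, so our argument does not answer the question of \cite{LZ20} about full observations.

\section{Proofs}\label{sec:proofs}

We treat the algorithms first, then the reduction, and finally the corollaries.

\subsection{Proof of Theorems \ref{thm:poly} and \ref{thm:trade}}

Fix $S$ with $|S|=k$ and assume \eqref{eq:cond} with $C_0$ sufficiently large. Under $\P_S$ we have $M=M^*+W$, where $W$ has zero diagonal and
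\[
M^*=a\bigl(\1_S\1_S^\top-\diag(\1_S)\bigr),\qquad
W_{ij}=\sum_{e\supset\{i,j\},\ e\not\subset S}(H_e-p)\quad(i\ne j).
\]
Fix a grid point $b$ with $|b-w|\le n^{-2}$. The entries of $M^b-M$ are at most $n^{-2}$ in absolute value, whereas $a\ge1-p_0$.

\subsubsection{Uniform concentration}

\begin{lemma}\label{lem:rect}
Let $Y,Z\subset[n]$ be nonempty and $0<\theta\le1$. Then
\[
\P_S\bigl(|W(Y,Z)|\ge\theta a|Y||Z|\bigr)\le2\exp\bigl(-\theta^2|Y||Z|D/(2d^2)\bigr).
\]
The same bound holds for $M(Y,Z)$ under $\P_0$.
\end{lemma}

\begin{proof}
In both cases the variable is $\sum_ec_e(H_e-p)$, summed over the random hyperedges, where $0\le c_e\le d^2$ and $p\sum_ec_e\le w|Y||Z|$. Its variance is at most $d^2w|Y||Z|$. Apply \eqref{eq:bennett} and the inequality $\log(1+\theta x)\ge\theta\log(1+x)$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $g(m)=m\log(3n/m)$. For each $m\in[n]$, with $\P_S$-probability at least $1-2\exp(-g(m))$,
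\[
\max_{|X|=m}\|W_X\|\le C\bigl(\sqrt{wg(m)}+g(m)\bigr).
\]
\end{lemma}

\begin{proof}
For a unit vector $x$, we have $x^\top Wx=\sum_{e\not\subset S}c_e(H_e-p)$ with $c_e=\sum_{i,j\in e,\,i\ne j}x_ix_j$. By Cauchy--Schwarz, $|c_e|\le d$ and
\[
p\sum_ec_e^2\le d^2w\sum_{i\ne j}x_i^2x_j^2\le d^2w.
\]
For each $X$, take a $1/4$-net of the unit vectors supported on $X$. These nets have at most $\binom nm9^m\le\exp(3g(m))$ points in total. Apply \eqref{eq:bernstein} with $\ell=4g(m)$ to each point.
\end{proof}

\subsubsection{Screening and spectral analysis}

\begin{lemma}\label{lem:start}
With $\P_S$-probability at least $1-1/n$, there are $T$ and $m$ for which line~\ref{line:start} produces a set $Z$ with $|Z\setminus S|\le k/4$.
\end{lemma}

\begin{proof}
If $t\ge k$, take $T=S$ and $m=k$. Otherwise fix $T\subset S$ with $|T|=t$. The score of $v\notin T$ is
\[
A(\{v\},T)=tw+ta\1\{v\in S\}+W(\{v\},T).
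\]
If $k\le n^{1/4}$, then $tD\ge\frac12C_0\log n$. By Lemma~\ref{lem:rect}, with probability at least $1-1/n$ we have $|W(\{v\},T)|<ta/2$ for all $v\notin T$. In that case $m=k$ gives $Z=X=S$.

From now on let $k>n^{1/4}$. Let $\delta>0$ be a small constant, chosen before $C_0$, and put $\Lambda=\delta k^2\min\{D,1\}$. Let $m$ be the largest integer in $[n]$ with $g(m)\le\Lambda$. Since $\Lambda\ge\delta C_0k\log n\ge2k\log n$, this integer exists and $m\ge\min\{2k,n\}$.

We first show that, except with probability $2\exp(-k)$,
\begin{equation}\label{eq:kept}
|S\setminus X|\le k/20 .
\end{equation}
This is trivial if $m=n$. If $m<n$, then $m\ge2k$ and $\Lambda<g(m+1)\le\sqrt{6nm}$. By \eqref{eq:D}, $D\ge c\min\{1,(k^2/n)^{d-2}\}$, so $n/\Lambda\le C\delta^{-1}(2+n/k^2)^{d-1}$. It follows that $\log(6n/m)\le C_\delta L$, where $C_\delta$ does not depend on $C_0$. Consider the events
\begin{itemize}
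\item some $Y\subset S\setminus T$ of size $\lceil k/20\rceil$ has $W(Y,T)\le-at|Y|/2$;
\item some $Y\subset[n]\setminus S$ of size $m-k$ has $W(Y,T)\ge at|Y|/2$.
\end{itemize}
By Lemma~\ref{lem:rect}, their probabilities are at most
\[
2^{k+1}\exp(-cktD)\qquad\text{and}\qquad2(6n/m)^{m-k}\exp(-c(m-k)tD).
\]
Both are at most $\exp(-k)$, because $tD\ge C_0L$. Suppose that neither event occurs. Then the vertices with score above $tw+ta/2$ include all but at most $k/20$ members of $S\setminus T$. There are at most $(k-t)+(m-k)=m-t$ such vertices, so they all belong to $X$. This proves \eqref{eq:kept}.

Next, since $wD\le a^2$ and $k\le Ca$, Lemma~\ref{lem:sub} gives $\|W_X\|\le C\sqrt\delta\,ak$ except with probability $2\exp(-k)$. Write $S'=S\cap X$ and $k'=|S'|\ge19k/20$. Then
\[
\bigl\|M^b_X-a\1_{S'}\1_{S'}^\top\bigr\|\le C\sqrt\delta\,ak+a+1/n.
\]
For small $\delta$, inequality \eqref{eq:DK} yields $\|u-\1_{S'}/\sqrt{k'}\|_2\le1/10$ after a choice of sign. As $|Z|\ge k'$, we can match the vertices $i\in S'\setminus Z$ to distinct vertices $j\in Z\setminus S'$. Each matched pair has $|u_i|\le|u_j|$, and so contributes at least $1/(2k')$ to the squared distance. Hence $|S'\setminus Z|\le k/50$ and $|Z\setminus S|=|S\setminus Z|\le k/4$. The total failure probability is at most $4\exp(-n^{1/4})\le1/n$.
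\end{proof}

\subsubsection{Refinement and selection}

\begin{lemma}\label{lem:clean}
With $\P_S$-probability at least $1-1/n$, both of the following hold.
\begin{enumerate}
\item[(a)] Line~\ref{line:clean} turns every $k$-set $Z$ with $|Z\setminus S|\le k/4$ into $S$.
\item[(b)] Every $k$-set $Z\ne S$ has $A(Z,Z)<A(S,S)$, and $M(S,S)>ak^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the event that
\begin{equation}\label{eq:good}
|W(Y,Z)|\le ak|Y|/20\quad\text{whenever }|Z|=k\text{ and }|Z\setminus S|\le2|Y|.
\end{equation}
There are at most $n^y(n+1)^{4y}$ such pairs with $|Y|=y\ge1$. By Lemma~\ref{lem:rect}, the event fails with probability at most $\sum_{y\ge1}2n^{9y}\exp(-cykD)\le1/n$. Assume that it holds.

For (a), let $r=|Z\setminus S|\le k/4$, let $Z'$ be the next iterate, and suppose that $y=|Z'\setminus S|>r/2$. The choice of $Z'$ gives $M^b(S\setminus Z',Z)\le M^b(Z'\setminus S,Z)$. On the other hand, \eqref{eq:good} and $k\ge3$ give
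\[
M^b(S\setminus Z',Z)-M^b(Z'\setminus S,Z)\ge ay(k-r-1)-aky/10-2ky/n^2>0.
\]
This contradiction shows that each iteration at least halves the number of errors.

For (b), let $r=|Z\setminus S|\ge1$. Then
\begin{align*}
A(S,S)-A(Z,Z)&=ar(2k-r-1)+(\1_{S\setminus Z}-\1_{Z\setminus S})^\top W(\1_S+\1_Z)\\
&\ge ar(k-1)-akr/5>0 .
\end{align*}
Finally, $M(S,S)\ge ak(k-1)-ak^2/20>ak^2/2$.
\end{proof}

\subsubsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
On the events of Lemmas~\ref{lem:start} and~\ref{lem:clean}, the set $S$ is a candidate and is selected, and the test rejects if $k\ge k_0$. Under $\P_0$, Lemma~\ref{lem:rect} and a union bound over all vertex sets of size at least $k_0$ give
\[
\P_0(\varphi=1)\le\sum_{k=k_0}^n2n^k\exp\bigl(-k^2D_k/(8d^2)\bigr)\le1/n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
In this proof $c$ and $C$ may also depend on $\kappa$. Let $k\ge k_0$. The bound $k\ge\kappa(\log n)^{1/(d-2)}$ gives $a\ge c\log n\ge cL$. The bound $k\ge\kappa k_*$ gives $a^2/w\ge c\log(2/p)$ and $n/k^2\le C/p$, so $a^2/w\ge cL$. By \eqref{eq:D}, $D\ge cL$, and a constant $t$ satisfies the second condition in \eqref{eq:cond}. For the first, separate the cases $k\le n^{1/4}$ and $k>n^{1/4}$ to get
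\[
kL\ge\tfrac12\min\{k_0\log n,\,n^{1/4}\}\gg\log n.
\]
Now apply Theorem~\ref{thm:trade}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:red}}

Set
\[
\rho=2\min\{p,1-p\}\asymp p,\qquad\varepsilon=\sqrt{\frac{\log n}{pn^{d-2}}},
\]
so that $\eta=k^{d-2}\varepsilon$. Let $B$ be the $\cP\times\cE$ matrix with entries $B_{fe}=\1\{f\subset e\}$. Viewed as a vector indexed by pairs, the adjacency matrix \eqref{eq:A} is $BH$. We write $\1_e$ and $\1_f$ for standard basis vectors.

\subsubsection{A right inverse of the projection}

For $f\in\cP$ and $j\in\{0,1,2\}$, let $\cE_{f,j}=\{e\in\cE:|e\cap f|=j\}$. Define the $\cE\times\cP$ matrix $R$ by
\[
R_{ef}=\frac{\omega_j}{|\cE_{f,j}|}\quad(e\in\cE_{f,j}),\qquad
(\omega_0,\omega_1,\omega_2)=\Bigl(\frac{d-2}d,\,-\frac{2(d-2)}{d-1},\,1\Bigr).
\]

\begin{lemma}\label{lem:R}
For every $n\ge d+2$ we have $BR=I$. The column sums of $|R|$ are at most $4$, and its row sums are at most $Cn^{2-d}$. In particular, $\|R\|^2\le Cn^{2-d}$.
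\end{lemma}

\begin{proof}
By symmetry, $(BR)_{f'f}$ depends only on $i=|f'\cap f|$. Its sum over the pairs $f'$ with a given $i$ is $\sum_j\omega_j\binom ji\binom{d-j}{2-i}$. For $i=2,1,0$ these sums are
\[
\omega_2=1,\qquad2(d-2)\omega_2+(d-1)\omega_1=0,\qquad
\tbinom{d-2}2\omega_2+\tbinom{d-1}2\omega_1+\tbinom d2\omega_0=0.
\]
Thus $BR=I$. Each column sum of $|R|$ equals $\sum_j|\omega_j|\le4$. For the rows, note that $|\cE_{f,j}|\asymp n^{d-j}$ and that a given $e$ meets $O(n^{2-j})$ pairs in exactly $j$ points. The norm bound is Schur's inequality.
\end{proof}

\subsubsection{Smoothness of the law of the adjacency matrix}

We work in the commutative algebra of finitely supported signed measures on $\mathbb Z^{\cP}$. The product is convolution, the unit $1$ is the point mass at the origin, and the norm $\|\cdot\|_1$ is submultiplicative. Let $\tau^v$ be the point mass at $v$, and put
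\[
\nabla_e=\tau^{B\1_e}-1.
\]
If the $H_e$ are independent Bernoulli variables with means $\pi_e$, then $BH$ has law
\[
\cL(\pi)=\prod_{e\in\cE}(1+\pi_e\nabla_e).
\]
For $\cJ\subset\cE$, let $\cL^{-\cJ}(\pi)$ be the same product without the factors indexed by $\cJ$.

\begin{lemma}[Smoothness]\label{lem:smooth}
Let $|S|\le n/2$, and let $\pi\in[0,1]^{\cE}$ satisfy $\rho/4\le\pi_e\le1-\rho/4$ for all $e\not\subset S$. For $r\in\{2,3\}$, any $e_1,\dots,e_r\in\cE$ (repetitions allowed) and any $\cJ$ with $|\cJ|\le2$,
\[
\bigl\|\nabla_{e_1}\cdots\nabla_{e_r}\cL^{-\cJ}(\pi)\bigr\|_1\le C\varepsilon^r .
\]
\end{lemma}

\begin{proof}
Choose $U\supset S$ with $|U|=\lfloor n/2\rfloor$, and let $\cE'=\{e\in\cE:e\not\subset U\}$. For $F\subset\cE'$ and $e\in\cE$, define
\[
\cU_F=\prod_{e'\in F}\bigl(1+\tfrac12\nabla_{e'}\bigr),\qquad\phi_e(F)=\|\nabla_e\cU_F\|_1 .
\]
Convolution with a probability measure does not increase the norm, so $\phi_e$ is nonincreasing in $F$.

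\emph{Step 1: one difference.} Let $F$ contain each member of $\cE'$ independently with probability $\sigma=\rho/6$. We claim that
\begin{equation}\label{eq:one}
\E\,\phi_e(F)\le C\varepsilon\qquad\text{for every }e\in\cE.
\end{equation}
First fix $F$. Let $(\xi_e)_{e\in F}$ be independent fair bits, so that $X=\sum_{e\in F}\xi_eB\1_e$ has law $\cU_F$. For $e\in F$, the two conditional laws of $X$ given $\xi_e$ are $\cU_{F\setminus\{e\}}$ and $(1+\nabla_e)\cU_{F\setminus\{e\}}$. Each is at $\ell^1$ distance $\phi_e(F\setminus\{e\})/2$ from $\cU_F$. By Pinsker's inequality, the mutual information satisfies $\mathrm I(\xi_e;X)\ge\phi_e(F\setminus\{e\})^2/8$. Each coordinate of $X$ takes at most $n^d$ values, so \eqref{eq:info} gives
\[
\sum_{e\in F}\phi_e(F\setminus\{e\})^2\le8dn^2\log n .
\]
Now average over $F$. The event $\{e\in F\}$ is independent of $F\setminus\{e\}$, and $\phi_e(F)\le\phi_e(F\setminus\{e\})$. Therefore
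\[
\sigma\sum_{e\in\cE'}\E\,\phi_e(F)^2\le8dn^2\log n .
\]
By symmetry, $\E\,\phi_e(F)^2$ depends only on $|e\cap U|$, and each value of $|e\cap U|$ is taken by at least $cn^d$ hyperedges. This proves \eqref{eq:one} for $e\in\cE'$.

If $e\subset U$, choose distinct $u_1,u_2,u_3\in e$ and distinct $v_1,v_2,v_3\notin U$. For $T\subset\{1,2,3\}$, let $e_T$ be obtained from $e$ by replacing $u_i$ with $v_i$ for each $i\in T$. Every pair is disjoint from at least one of the sets $\{u_i,v_i\}$, so
\[
\sum_{T\subset\{1,2,3\}}(-1)^{|T|}B\1_{e_T}=0 .
\]
The function $v\mapsto\|(\tau^v-1)\cU_F\|_1$ is even and subadditive. Hence $\phi_e\le\sum_{T\ne\emptyset}\phi_{e_T}$. All seven hyperedges on the right lie in $\cE'$, which completes the proof of \eqref{eq:one}.

\emph{Step 2: several differences.} For $e\in\cE'$, the bounds on $\pi_e$ allow us to write
\[
1+\pi_e\nabla_e=3\sigma\bigl(1+\tfrac12\nabla_e\bigr)+(1-3\sigma)(1+\tilde\pi_e\nabla_e),\qquad\tilde\pi_e\in[0,1].
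\]
Independently give each $e\in\cE'$ the color $1$, $2$ or $3$ with probability $\sigma$ each, and the color $0$ otherwise. Let $F_i$ be the class of color $i$. Expanding the product gives
\[
\cL^{-\cJ}(\pi)=\E\bigl[\cU_{F_1\setminus\cJ}\,\cU_{F_2\setminus\cJ}\,\cU_{F_3\setminus\cJ}\,\mathcal V\bigr],
\]
where $\mathcal V$ is a probability measure depending on the coloring. With $h_i(F)=\phi_{e_i}(F\setminus\cJ)$, it follows that
\[
\bigl\|\nabla_{e_1}\cdots\nabla_{e_r}\cL^{-\cJ}(\pi)\bigr\|_1\le\E\prod_{i=1}^rh_i(F_i).
\]
The coloring can be generated by first assigning independent provisional colors from $\{0,2,3\}$ and then recoloring an independent random set $F_1$. Enlarging $F_1$ shrinks $F_2$ and $F_3$, so $\E[\prod_{i\ge2}h_i(F_i)\mid F_1]$ is nondecreasing in $F_1$. Since $h_1$ is nonincreasing, Harris's inequality bounds the last display by $\E h_1(F_1)\cdot\E\prod_{i\ge2}h_i(F_i)$. The same argument separates the remaining factors. Finally,
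\[
\E h_i(F_i)=\E[\phi_{e_i}(F)\mid F\cap\cJ=\emptyset]\le(1-\sigma)^{-2}\,\E\,\phi_{e_i}(F)\le C\varepsilon.\qedhere
\]
\end{proof}

\subsubsection{Linear relations among the differences}

Write $\cO_r(s)$ for any finite sum $\sum_i\nu_i\nabla_{e_{i1}}\cdots\nabla_{e_{ir}}$ whose coefficients are signed measures with $\sum_i\|\nu_i\|_1\le Cs$. Under the assumptions of Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:O}
\bigl\|\cO_r(s)\,\cL^{-\cJ}(\pi)\bigr\|_1\le Cs\varepsilon^r\qquad(r=2,3).
\end{equation}

\begin{lemma}\label{lem:linear}
If $x\in\mathbb R^{\cE}$ and $Bx=0$, then $\sum_ex_e(\nabla_e-\frac12\nabla_e^2)=\cO_3(\|x\|_1)$.
\end{lemma}

\begin{proof}
Let $z$ be a nonnegative integer vector with $\|z\|_1\le C$. Expanding $\tau^{Bz}=\prod_e(1+\nabla_e)^{z_e}$ gives
\[
(\tau^{Bz}-1)-\tfrac12(\tau^{Bz}-1)^2=\sum_ez_e\bigl(\nabla_e-\tfrac12\nabla_e^2\bigr)+\cO_3(1).
\]
The left side depends only on $Bz$. Applying this to positive and negative parts proves the lemma for integer vectors in $\ker B$ whose $\ell^1$ norm is bounded by a constant.

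For each pair $f$, choose a set of $d+2$ vertices containing $f$, apply Lemma~\ref{lem:R} on that set, and clear denominators. This gives a positive integer $N$ depending only on $d$, and vectors $v^f\in\mathbb Z^{\cE}$ with $Bv^f=N\1_f$ and $\|v^f\|_1\le C$. The integer vectors
\[
z^e=N\1_e-\sum_{f\subset e}v^f
\]
lie in $\ker B$ and have bounded $\ell^1$ norm. If $Bx=0$, then $\sum_ex_ez^e=Nx-\sum_f(Bx)_fv^f=Nx$. The general case follows by linearity.
\end{proof}

\subsubsection{Replacing the clique by a diffuse perturbation}

Fix $S$ with $d\le|S|=k\le\sqrt n$. Define vectors in $\mathbb R^{\cE}$ by
\[
y=aR\1_{\binom S2},\qquad\pi^0=p\1_{\cE}+y,\qquad\pi^1=p\1_{\cE}+(1-p)\1_{\binom Sd},\qquad x=\pi^1-\pi^0 .
\]
Then $\cL(\pi^1)=\P_S$. Also $Bx=0$, because $(1-p)B\1_{\binom Sd}=a\1_{\binom S2}=By$. Lemma~\ref{lem:R} gives
\begin{equation}\label{eq:y}
\|y\|_1\le Ck^d,\qquad\|y\|_\infty\le C(k/n)^{d-2}.
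\end{equation}
The column sums of $B$ equal $\binom d2$ and its row sums are at most $n^{d-2}$. Hence
\begin{equation}\label{eq:x}
\|x\|_1\le Ck^d,\qquad\bigl\|B|x|\bigr\|_\infty\le Ck^{d-2},\qquad\bigl\|B|x|\bigr\|_2\le Ck^{d-1},
\end{equation}
where the third bound follows from the first two and $\|v\|_2^2\le\|v\|_1\|v\|_\infty$.

\begin{proposition}[Comparison]\label{prop:compare}
If $\|y\|_\infty\le\rho/4$, then
\[
\|\cL(\pi^1)-\cL(\pi^0)\|_1\le C\bigl(k^{d-1}\varepsilon^2+k^d\varepsilon^3\bigr).
\]
\end{proposition}

\begin{proof}
For $s\in[0,1]$, put $\pi=\pi^0+sx$ and $\cL=\cL(\pi)$. Since $\rho/2\le p\le1-\rho/2$, Lemma~\ref{lem:smooth} applies to $\pi$. It suffices to bound the norm of
\[
\frac{\mathrm d\cL}{\mathrm ds}=\sum_ex_e\nabla_e\cL^{-\{e\}}
\]
uniformly in $s$. In this proof, $\nu\approx\nu'$ means that $\|\nu-\nu'\|_1\le Ck^d\varepsilon^3$.

\emph{Step 1: the first-order term cancels.} From $\cL=(1+\pi_e\nabla_e)\cL^{-\{e\}}$ we obtain the identity
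\[
\nabla_e\cL^{-\{e\}}=(\nabla_e-\pi_e\nabla_e^2)\cL+\pi_e^2\nabla_e^3\cL^{-\{e\}}.
\]
Multiply by $x_e$ and sum. Lemma~\ref{lem:linear}, \eqref{eq:O} and \eqref{eq:x} give
\[
\frac{\mathrm d\cL}{\mathrm ds}\approx\sum_ez_e\nabla_e^2\cL,\qquad z_e=\bigl(\tfrac12-\pi_e\bigr)x_e .
\]
Note that $|z_e|\le|x_e|$.

\emph{Step 2: spreading the second-order term.} Let $\Pi=RB$. By Lemma~\ref{lem:R}, the column sums of $|\Pi|$ are at most $C$, its entries are at most $Cn^{2-d}$, and $B\Pi=B$. Lemma~\ref{lem:linear}, applied to $\1_e-\Pi\1_e$, shows that
\[
\nabla_e=\sum_{e'}\Pi_{e'e}\nabla_{e'}+\cO_2(1).
\]
Squaring this identity leaves an error $\cO_3(1)$. Consequently,
\begin{equation}\label{eq:K}
\frac{\mathrm d\cL}{\mathrm ds}\approx\sum_{e,e'}K_{ee'}\nabla_e\nabla_{e'}\cL,\qquad K=\Pi\diag(z)\Pi^\top.
\end{equation}

We record four bounds on the symmetric matrix $K$. By the properties of $\Pi$, by \eqref{eq:x}, and because $k^2\le n$,
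\begin{align}
\sum_{e,e'}|K_{ee'}|&\le C\|x\|_1\le Ck^d,\label{eq:K1}\\
\sum_e|K_{ee}|&\le Cn^{2-d}\|x\|_1\le Ck^2,\label{eq:K2}\\
\sum_{e\subset S}\sum_{e'}|K_{ee'}|&\le C\sum_{e\subset S}\bigl(|R|B|x|\bigr)_e\le Ck^dn^{2-d}k^{d-2}\le Ck^2.\label{eq:K3}
\end{align}
For the fourth, write $K=RQR^\top$ with $Q=B\diag(z)B^\top$. The entries of $B^\top B$ lie in $[0,\binom d2]$, so
\[
\|Q\|_F^2=\sum_{e,e'}z_ez_{e'}\bigl((B^\top B)_{ee'}\bigr)^2\le\tbinom d2\bigl\|B|x|\bigr\|_2^2 .
\]
Therefore
\begin{equation}\label{eq:K4}
\|K\|_F\le\|R\|^2\|Q\|_F\le Cn^{2-d}k^{d-1}.
\end{equation}

\emph{Step 3: orthogonality.} Let $\mathcal G$ be the set of ordered pairs of distinct hyperedges, neither of which lies inside $S$. By \eqref{eq:O}, \eqref{eq:K2} and \eqref{eq:K3}, the terms of \eqref{eq:K} outside $\mathcal G$ have total norm at most $Ck^2\varepsilon^2\le Ck^{d-1}\varepsilon^2$. For $(e,e')\in\mathcal G$ we have
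\[
\nabla_e\nabla_{e'}\cL=\bigl(\nabla_e\nabla_{e'}+\cO_3(1)\bigr)\cL^{-\{e,e'\}}.
\]
By \eqref{eq:O} and \eqref{eq:K1}, it therefore remains to bound
\[
\nu=\sum_{(e,e')\in\mathcal G}K_{ee'}\nabla_e\nabla_{e'}\cL^{-\{e,e'\}}.
\]
Let the $H_e$ be independent Bernoulli variables with means $\pi_e$, and for $e\not\subset S$ put
\[
\psi_e=\frac{H_e-\pi_e}{\pi_e(1-\pi_e)}.
\]
These variables are independent and centered, with $\E\psi_e^2\le8/\rho$. Moreover, $\E[\psi_e(1+H_e\nabla_e)]=\nabla_e$. Since $\tau^{BH}=\prod_e(1+H_e\nabla_e)$, we get
\[
\nu=\E\Bigl[\tau^{BH}\sum_{(e,e')\in\mathcal G}K_{ee'}\psi_e\psi_{e'}\Bigr].
\]
Products $\psi_e\psi_{e'}$ belonging to different unordered pairs are orthogonal. By Cauchy--Schwarz and \eqref{eq:K4},
\[
\|\nu\|_1\le\E\Bigl|\sum_{(e,e')\in\mathcal G}K_{ee'}\psi_e\psi_{e'}\Bigr|
\le\frac{8\sqrt2}{\rho}\|K\|_F\le\frac{Ck^{d-1}}{pn^{d-2}}\le Ck^{d-1}\varepsilon^2.\qedhere
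\]
\end{proof}

\subsubsection{Sampling the diffuse model}

Let $c_1>0$ be a small constant. We have $\eta^2k^{3-d}=k^{d-1}\varepsilon^2$. If this exceeds $c_1$, then \eqref{eq:TV} holds for any output, provided $C_1\ge1/c_1$. We may thus assume that
\begin{equation}\label{eq:dense}
pn^{d-2}\ge c_1^{-1}k^{d-1}\log n .
\end{equation}
By \eqref{eq:y}, this implies $\|y\|_\infty\le\rho/4$.

Let $\Phi$ be the standard normal distribution function. For a small constant $c_2>0$, put
\[
\gamma=c_2\sqrt{n^{d-2}/\rho},\qquad\mu=\frac a{\rho\gamma\Phi'(0)}\le\frac{C\eta}{\sqrt{\log n}}.
\]
The map $\Psi$ has three stages, none of which uses $S$. We analyze them for $G\sim G_S(n,q)$. If $S=\emptyset$, we read $y=0$ and $\pi^0=\pi^1=p\1_{\cE}$.

\emph{Stage 1: from edges to Gaussian variables.} This is a rejection kernel as in \cite{MW,BBH}. Let $\nu_1$ be $N(\mu,1)$ conditioned on $(-\infty,\mu+3\sqrt{\log n}\,]$. The discarded mass is at most $n^{-4}$. By \eqref{eq:eta} with $C_1$ large, the density of $\nu_1$ with respect to $N(0,1)$ is at most
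\[
\tfrac43\exp\bigl(\mu^2/2+3\mu\sqrt{\log n}\bigr)\le\tfrac43\exp(C\eta)\le\tfrac43q^{-1/2}\le q^{-1}.
\]
Hence $\nu_0=(N(0,1)-q\nu_1)/(1-q)$ is a probability measure. Independently for each pair $f$, draw $\zeta_f$ from $\nu_1$ if $f$ is an edge of $G$, and from $\nu_0$ otherwise. The $\zeta_f$ are independent, with law $\nu_1$ for $f\subset S$ and $N(0,1)$ for the other pairs. At a cost of $n^{-2}$ in total variation, we may therefore assume that
\[
\zeta\sim N\bigl(\mu\1_{\binom S2},I\bigr).
\]

\emph{Stage 2: choosing the hyperedges to perturb.} Let $\cC$ contain each $e\in\cE$ independently with probability $\rho$. If $|\cC\cap\cE_{f,j}|>2\rho|\cE_{f,j}|$ for some $f$ and $j$, stop and return the zero matrix. By \eqref{eq:bennett} and \eqref{eq:dense}, this has probability at most $Cn^2\exp(-cpn^{d-2})\le n^{-2}$. Otherwise let $\tilde R$ consist of the rows of $R$ indexed by $\cC$. The column sums of $|\tilde R|$ are at most $8\rho$, so Schur's inequality gives $\|\tilde R\|^2\le C\rho n^{2-d}$. We choose $c_2$ so that $\gamma\|\tilde R\|\le1/2$.

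\emph{Stage 3: from pairs to hyperedges.} Draw an independent standard Gaussian vector $\xi\in\mathbb R^{\cC}$ and set
\[
V=\gamma\tilde R\zeta+\bigl(I-\gamma^2\tilde R\tilde R^\top\bigr)^{1/2}\xi,\qquad
H_e=\begin{cases}\1\{V_e\ge0\},&e\in\cC,\\ \1\{p>1/2\},&e\notin\cC.\end{cases}
\]
Return $\Psi(G)=BH$.

All stages take polynomial time. Rejection sampling from $\nu_0$ and $\nu_1$ accepts with probability at least $1/2$, so it can be stopped after $n$ trials. The matrix under the square root has dimension at most $n^d$ and spectrum in $[3/4,1]$. Each comparison involving a real random variable tests a uniform variable, or a Gaussian variable of conditional variance at least $3/4$, against a threshold. Thus stopping the samplers and rounding to polynomially many bits changes the output law by at most $n^{-2}$.

\subsubsection{Conclusion of the proof}

Given any $\cC$ that passes Stage 2, the vector $V$ is Gaussian with identity covariance. The mean of $V_e$ is
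\[
\gamma\mu\bigl(R\1_{\binom S2}\bigr)_e=\frac{y_e}{\rho\Phi'(0)},
\]
which does not depend on $\cC$. Average over $\cC$, and note that $\rho/2+(1-\rho)\1\{p>1/2\}=p$. It follows that the law of $\Psi(G)$ is within $3n^{-2}\le1/n$ of $\cL(\pi')$ in total variation, where
\[
\pi'_e=p+\rho\Bigl[\Phi\Bigl(\frac{y_e}{\rho\Phi'(0)}\Bigr)-\frac12\Bigr].
\]
If $S=\emptyset$, then $\cL(\pi')=\P_0$ and we are done.

Let $|S|=k$. Since $\Phi''$ is bounded, $|\pi'_e-\pi^0_e|\le Cy_e^2/\rho$. By \eqref{eq:y}, the relative entropy between the Bernoulli product measures with means $\pi'$ and $\pi^0$ is at most
\[
\sum_e\frac{(\pi'_e-\pi_e^0)^2}{\pi^0_e(1-\pi^0_e)}\le C\rho^{-3}\|y\|_\infty^3\|y\|_1\le Ck^{4d-6}\varepsilon^6 .
\]
Projection does not increase total variation, so Pinsker's inequality and Proposition~\ref{prop:compare} give
\[
\TV\bigl(\cL(\pi'),\P_S\bigr)\le C\bigl(k^{2d-3}\varepsilon^3+k^{d-1}\varepsilon^2+k^d\varepsilon^3\bigr)\le C\,\frac{\eta^2+\eta^3}{k^{d-3}}.
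\]
The last step uses $\eta=k^{d-2}\varepsilon$ and $d\le2d-3$. This proves Theorem~\ref{thm:red}.\qed

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
The assumption says that $\eta\to0$. Theorem~\ref{thm:red} therefore applies with $q=1/2$, and its error tends to zero uniformly in $S$. Composing a successful test or estimator with $\Psi$ would contradict $\PC(1/2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
For $\alpha<d-2$ we have $k_*=n^{\beta_*+o(1)}$ with $\beta_*>0$. The easy parts of (a) and (b) follow from Theorem~\ref{thm:poly}, and the hard part of (a) follows from Corollary~\ref{cor:hard}.

In (b), $k_*\asymp(pn^{d-2}\log n)^{1/(2(d-2))}$ and $\beta_*<1/2$. If $k=o(k_*)$, then $\eta=o(\log n)$. Thus $q=2^{-\lceil2C_1\eta\rceil}=n^{-o(1)}$ satisfies \eqref{eq:eta}. For $d\ge4$ we have $\frac{d-1}{2(d-2)}\le\frac34$, so
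\[
\frac{\eta^2+\eta^3}{k^{d-3}}=(1+\eta)\frac{k^{d-1}\log n}{pn^{d-2}}=O\bigl((pn^{d-2})^{-1/4}\log^3n\bigr)=o(1).
\]
A successful test or estimator, composed with $\Psi$, would contradict $\PC(q)$.

In (c), $w\le n^{-(\alpha-d+2)/2}$ for large $n$. Since $a_k\ge1-p_0$, we have $D_k=\Omega(\log n)$ uniformly over $k\ge d$, while $L_k\le\log n$. Hence \eqref{eq:cond} holds once $k$ and $t$ exceed a constant, and Theorem~\ref{thm:trade} applies.
\end{proof}

\appendix
\section{Perturbation, concentration and entropy}\label{sec:tools}

We state the standard results used above in the forms in which they are applied.

\paragraph{Matrix norms.}
Schur's inequality bounds $\|N\|^2$ by the product of the largest row sum and the largest column sum of $|N|$. The unit sphere in $\mathbb R^m$ has a $1/4$-net $\mathcal N$ with at most $9^m$ points, and every symmetric $m\times m$ matrix $N$ satisfies $\|N\|\le2\max_{x\in\mathcal N}|x^\top Nx|$ \cite[Chapter~4]{Ver}.

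\paragraph{Davis--Kahan inequality \cite[Corollary~1]{YWS}.}
Let $N$ and $N^*$ be symmetric, with leading unit eigenvectors $u$ and $u^*$ chosen so that $\langle u,u^*\rangle\ge0$. If the two largest eigenvalues of $N^*$ differ by $\Delta>0$, then
\begin{equation}\label{eq:DK}
\|u-u^*\|_2\le2^{3/2}\|N-N^*\|/\Delta .
\end{equation}

\paragraph{Bennett and Bernstein inequalities \cite[Chapter~2]{BLM}.}
Let $X$ be a sum of independent centered variables, each at most $K$ in absolute value, and let $\operatorname{Var}X\le v$. For $s,\ell>0$,
\begin{align}
\P(|X|\ge s)&\le2\exp\Bigl(-\frac s{2K}\log\Bigl(1+\frac{Ks}v\Bigr)\Bigr),\label{eq:bennett}\\
\P\bigl(|X|\ge\sqrt{2v\ell}+K\ell\bigr)&\le2\exp(-\ell).\label{eq:bernstein}
\end{align}
The first form follows from the usual one because $(1+u)\log(1+u)-u\ge\frac u2\log(1+u)$ for $u\ge0$.

\paragraph{Harris's inequality \cite[Chapter~2]{BLM}.}
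Let $F$ be a random subset of a finite set, with elements included independently. If $h$ is nonincreasing and $h'$ is nondecreasing under inclusion, then $\E[h(F)h'(F)]\le\E h(F)\,\E h'(F)$.

\paragraph{Information inequalities \cite[Chapter~4]{BLM}.}
Pinsker's inequality states that $\|\nu-\nu'\|_1^2\le2\,\mathrm{KL}(\nu\,\|\,\nu')$ for probability measures $\nu,\nu'$. Relative entropy is additive over products, and for Bernoulli laws with means $s$ and $s'$ it is at most $(s-s')^2/(s'(1-s'))$. If $\xi_1,\dots,\xi_m$ are independent bits and $X$ takes at most $N$ values, then the chain rule for mutual information gives
\begin{equation}\label{eq:info}
\sum_{i=1}^m\mathrm I(\xi_i;X)\le\mathrm I(\xi_1,\dots,\xi_m;X)\le\log N .
\end{equation}

\end{document}
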